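# A Short Proof That Causal Balancing Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing the training data is a common defence against spurious correlations. Wang et al. (2023) justify it with a minimax theorem: over a sufficiently diverse space of environments, the Bayes classifier of a balanced distribution has the smallest worst-case cross entropy. We give a short proof based on one identity. With $m$ classes, the reciprocal of the probability that the balanced classifier assigns to the true label has mean exactly $m$ in every environment. This identity replaces the Kullback–Leibler (KL) decomposition in earlier proofs. It also settles a case that the published proof omits, and it applies unchanged to other losses.

## 1 Introduction

A classifier can fail in a new domain when it relies on a feature, such as colour or background, whose association with the label has changed. One remedy is to train on a distribution in which the label is independent of such features (Makar et al., 2022; Puli et al., 2022). The main guarantee of Wang et al. (2023, Theorem 2.4) is that this remedy, applied with uniform labels, is minimax optimal.

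Their proof uses the same argument as Puli et al. (2022), and we know of no simpler one in the literature. A chain of identities first writes the risk as the risk of random guessing minus an expected KL divergence. A second computation shows that different balanced distributions give the same classifier. This leaves out competitors trained where the label is independent of the spurious features but is not uniform. Such environments belong to the family of Wang et al., and their diversity hypothesis does not mention them.

We work with the reciprocal of the predicted probability instead of its logarithm. The reciprocal is a linear combination of likelihood ratios, so its mean can be read off directly. This gives three things: (1) everything that the published proof covers follows from integrating one equation and applying Jensen's inequality; (2) the omitted case takes one more paragraph, which completes the theorem, including uniqueness of the minimizer; (3) the proof uses no information-theoretic identity, so it holds for a class of losses.

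## 2 Preliminaries

**Problem Setting.** Let $X\in\mathbb R^d$ be the input, $Y\in\{1,\dots,m\}$ the label with $m\ge2$, and $Z\in\mathcal Z$ a latent covariate. All environments share a conditional density $p_{\mathbf f}(x|y,z)>0$. Wang et al. take $p_{\mathbf f}(x|y,z)=p_\epsilon(x-\mathbf f(y,z))$ with $\mathbf f$ injective and $p_\epsilon>0$, but we need neither additivity nor injectivity. As in their paper, $\mathcal E$ indexes the family $\mathcal F$ of all distributions

$$p^e(x,y,z)=p_{\mathbf f}(x|y,z)\,p^e(z|y)\,p^e(y),\qquad p^e(z|y)>0,\quad p^e(y)>0.$$

Densities of $Z$ refer to a fixed $\sigma$-finite measure. All environments therefore have the same null sets, and identities between densities or classifiers are meant almost everywhere. The association between $Y$ and $Z$ varies across environments, so $Z$ is not constant. We fix a set $A\subset\mathcal Z$ such that $A$ and its complement both have positive measure.

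For a probabilistic classifier $r(y|x)$, define the risk and the risk on class $y$ by

$$L^e(r)=\mathbb E_e\Big[\log\frac1{r(Y|X)}\Big],\qquad L^e_y(r)=\mathbb E_e\Big[\log\frac1{r(y|X)}\,\Big|\,Y=y\Big].$$

Uniform guessing has risk $\log m$. The *Bayes classifier* of environment $e$ is $p^e(Y|X)$.

**Balanced Distribution.** The theorem singles out the following members of $\mathcal F$.

**Definition 2.1.** A distribution $p^B\in\mathcal F$ is **balanced** if, under it, $Y$ is uniform and independent of $Z$.

**Assumption 2.2.** Under some balanced distribution $p^B$, we have $Y\perp Z\mid X$.

Wang et al. introduce this condition as a consequence of an assumption on noise variables, and it is the only form in which their proof uses that assumption. Section 4 shows that the conditional independence must itself be taken as the hypothesis.

**Theorem 2.3** (Wang et al., 2023, Theorem 2.4). *Suppose that Assumption 2.2 holds and that $\mathcal E$ satisfies the diversity condition*

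$$\forall e\in\mathcal E:\qquad Y\not\perp_e Z\ \Longrightarrow\ \exists e'\in\mathcal E\ \text{ with }\ L^{e'}\big(p^e(Y|X)\big)>\log m.\tag{D}$$

*Then the Bayes classifier of any balanced distribution is the unique **minimax optimal** classifier among the Bayes classifiers of $\mathcal F$:*

$$p^B(Y|X)=\operatorname*{arg\,min}_{r\in\{p^e(Y|X)\,:\,e\in\mathcal E\}}\ \sup_{e'\in\mathcal E}L^{e'}(r).$$

The next section explains the argument, and Appendix A gives the complete proof.

## 3 Method

We show that the balanced classifier has worst-case risk at most $\log m$, and that every other Bayes classifier has worst-case risk above $\log m$.

### 3.1 The Reciprocal Identity

Assumption 2.2 says that the likelihood ratio between two labels does not depend on $z$. A likelihood ratio has mean one under the distribution in its denominator. Together these facts give the only lemma we need.

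**Lemma 3.1.** *Suppose that Assumption 2.2 holds. Let $e$ be an environment with $Y\perp_e Z$ and label probabilities $\pi_1,\dots,\pi_m$. Then $p^e(Y|X)$ depends on $e$ only through $\pi$, and for every label $y$ and every $e'\in\mathcal E$,*

$$\mathbb E_{e'}\Big[\frac1{p^e(y|X)}\,\Big|\,Y=y\Big]=\frac1{\pi_y}.$$

For uniform $\pi$ the right side is $m$, so Jensen's inequality bounds the risk by $\log m$. By (D), the balanced classifier then beats every competitor trained with $Y\not\perp Z$.

### 3.2 Thinning a Frequent Label

The remaining competitors have $Y\perp Z$ and a label $y$ with $\pi_y>1/m$. By Lemma 3.1, their risk on class $y$ stays below $\log m$ by a fixed margin. We spend that margin by discarding a fraction of the training examples with $Y=y$ and $Z\in A$.

This makes $Y$ and $Z$ dependent, so by (D) the new classifier is worse than chance on some class in some environment. That class cannot be $y$. On every other class, thinning has only improved the classifier. The original competitor was therefore already worse than chance there.

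**Other losses.** On $[1,\infty)$, the proof uses only that $\log$ is nonnegative, nondecreasing and concave. Theorem 2.3 thus holds with any such function $\phi$ in place of $\log$, both in the risk and in (D). For example, $\phi(t)=1-1/t$ gives the error rate of a label sampled from $r$. For two classes, $\phi(t)=\sqrt{t-1}$ gives the exponential loss.

## 4 Examples

Two Gaussian examples clarify the hypotheses. Neither is used in the proof, and both are verified in Appendix B.

**Conditional independence must be assumed.** Assumption 2.3 of Wang et al. asks for independent noises $\epsilon_Y,\epsilon_Z$ with $Y=\mathbf g_Y(X-\epsilon_Y)$ and $Z=\mathbf g_Z(X-\epsilon_Z)$. Take

$$Y\in\{-1,1\},\qquad Z\in(0,1),\qquad X=(YZ,\,Z)+\epsilon,\qquad \epsilon\sim N(0,I_2).$$

This model has such noises and satisfies (D), yet no Bayes classifier is minimax. Unconditional independence of the noises therefore implies neither Assumption 2.2 nor the conclusion of the theorem.

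**Nonuniform labels need an argument.** Take

$$m=3,\qquad X=(\mu_Y,\,Z)+\epsilon,\qquad (\mu_1,\mu_2,\mu_3)=(0,1,6),\qquad \epsilon\sim N(0,I_2),$$

and keep only the environments with $Y\perp Z$. If $Z$ were constant, these would be all the environments. Assumption 2.2 holds, (D) holds vacuously, and both computations of the published proof remain valid. Nevertheless, training with label probabilities proportional to $(4,4,3)$ gives a strictly smaller worst-case risk than balancing. A complete proof must therefore use the presence of dependent environments in $\mathcal F$, as thinning does.

## 5 Related Work

The closest precursor of Theorem 2.3 is Proposition 1 of Puli et al. (2022), which fixes the label distribution and measures performance by expected KL divergence. The plan of using chance performance to separate the balanced classifier from its competitors comes from that work and from Wang et al. (2023), and we keep it. Equation (2) below is the reciprocal of a posterior formula that appears in both papers.

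Other guarantees rest on a decomposition of the input into stable and unstable parts. Makar et al. (2022) prove risk invariance under a sufficient-statistic assumption. Veitch et al. (2021) study when counterfactually invariant predictors are minimax. Schrouff et al. (2024) give conditions under which balancing succeeds, together with examples where it fails.

Our tools are classical. Good (1979) credits Turing with the observation that the likelihood ratio against a true hypothesis has mean one. Moving prior mass away from a low-risk class is familiar from the theory of least favourable priors (Wald, 1950). Here we move it on only part of $\mathcal Z$, which brings (D) into play.

## 6 Conclusion

The cross entropy of the balanced classifier may change from one environment to another, but the mean reciprocal of its probability for the true label is always $m$. This invariance, Jensen's inequality and one reweighting of the training distribution prove that it is the unique minimax Bayes classifier.

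## A Proofs

### A.1 Proof of Lemma 3.1

By Bayes' rule, $p_{\mathbf f}(x|j,z)/p_{\mathbf f}(x|y,z)=p^B(j|x,z)/p^B(y|x,z)$. By Assumption 2.2 this ratio does not depend on $z$. Call it $\rho_{jy}(x)$, so that

$$p_{\mathbf f}(x|j,z)=\rho_{jy}(x)\,p_{\mathbf f}(x|y,z).\tag{1}$$

Since $Y\perp_e Z$, integrating (1) over $z$ against $p^e(z)$ gives $p^e(x|j)=\rho_{jy}(x)\,p^e(x|y)$. Hence

$$\frac1{p^e(y|x)}=\frac1{\pi_y}\sum_{j=1}^m\pi_j\,\rho_{jy}(x),\tag{2}$$

which depends on $e$ only through $\pi$. Integrating (1) over $x$ instead gives $\mathbb E[\rho_{jy}(X)\mid Y=y,Z=z]=1$. So, given $Y=y$, the right side of (2) has mean $1/\pi_y$ in every environment. ∎

### A.2 Proof of Theorem 2.3

**Step I.** By Lemma 3.1, all balanced distributions have the same Bayes classifier $q$. By the lemma and Jensen's inequality,

$$L^{e'}(q)\le\log\mathbb E_{e'}\big[1/q(Y|X)\big]=\log m\qquad\text{for all }e'\in\mathcal E.$$

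It now suffices to show that if $e$ is not balanced, then $r=p^e(Y|X)$ has risk above $\log m$ in some environment. When $Y\not\perp_e Z$, this is (D).

**Step II.** Otherwise $Y\perp_e Z$ and some label $y$ has probability $\pi_y>1/m$. Multiply $p^e$ by $c=1/(m\pi_y)<1$ on the event $\{Y=y,\ Z\in A\}$, and renormalize. The result lies in $\mathcal F$. Under it $Y\not\perp Z$, because the odds of label $y$ differ on $A$ and off $A$.

Let $\tilde r$ be its Bayes classifier. Before renormalization, $p^e(x,y)$ is multiplied by a factor in $[c,1]$, while $p^e(x,j)$ is unchanged for $j\ne y$. Therefore

$$\tilde r(y|x)\ge c\,r(y|x),\qquad \tilde r(j|x)\ge r(j|x)\quad(j\ne y).\tag{3}$$

By (D), there are an environment $e'$ and a label $j$ with $L^{e'}_j(\tilde r)>\log m$. Here $j\neq y$, since Jensen's inequality, (3) and Lemma 3.1 give

$$L^{e'}_y(\tilde r)\le\log\frac1{c\,\pi_y}=\log m.$$

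So (3) yields $L^{e'}_j(r)\ge L^{e'}_j(\tilde r)>\log m$. Keep $p^{e'}(Z|Y)$ and give label $j$ probability close enough to $1$. As losses are nonnegative, $r$ has risk above $\log m$ in the resulting environment. ∎

## B Example Details

### B.1 Independent Noises Do Not Suffice

The map $\mathbf f(y,z)=(yz,z)$ is injective. The noise condition holds with $\mathbf g_Y(x)=\operatorname{sign}x_1$, $\mathbf g_Z(x)=x_2$, $\epsilon_Y=(\epsilon_1,0)$ and $\epsilon_Z=(0,\epsilon_2)$. Let $B_n$ be the balanced environment with $Z=U^n$, where $U$ is uniform on $(0,1)$. Under this coupling, $X\to\epsilon$ almost surely.

Every Bayes classifier $r$ is positive and continuous, so Fatou's lemma gives

$$\liminf_n L^{B_n}(r)\ge-\tfrac12\,\mathbb E\log\big[r(1|\epsilon)\,r(-1|\epsilon)\big]>\log2.$$

For the strict inequality, note that the product is at most $1/4$. Equality almost everywhere would make $X$ independent of $Y$ in the environment defining $r$, whereas $\mathbb E[X_1|Y=y]$ has the sign of $y$. Thus every Bayes classifier has worst-case risk above $\log2$, and (D) holds.

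Let $q_n$ be the Bayes classifier of $B_n$, and let $\varphi$ be the $N(0,I_2)$ density. From $p_{\mathbf f}(x|y,z)=\varphi(x)\,e^{z(yx_1+x_2)-z^2}$ we get $q_n\to1/2$ pointwise and $|\log(2q_n(y|x))|\le2|x_1|$. By dominated convergence,

$$\sup_e|L^e(q_n)-\log2|\le\sum_y\int\big|\log(2q_n(y|x))\big|\,\varphi(x)\,e^{|x_1|+|x_2|}\,dx\longrightarrow0.$$

The infimum of the worst-case risk over Bayes classifiers is therefore $\log2$, and none of them attains it.

### B.2 Nonuniform Labels

Likelihood ratios between labels depend only on $x_1$, so Assumption 2.2 holds. A Bayes classifier trained with $Y\perp Z$ also depends only on $x_1$. Its class risks are then the same in all environments, and its worst-case risk is the largest of them. For the balanced classifier they are the finite numbers

$$R_y=\mathbb E\log\sum_j\exp\big((\mu_j-\mu_y)\epsilon_1-\tfrac12(\mu_j-\mu_y)^2\big).$$

Dropping the term $j=3$ and using convexity gives $R_1\ge\log(1+e^{-1/2})>0.47$. The inequality $\log(1+a+b)\le\sqrt a+\sqrt b$ gives $R_3\le e^{-36/8}+e^{-25/8}<0.06$.

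Changing the label weights to $(4,4,3)$ strictly increases the predicted probabilities of labels 1 and 2, so their risks strictly decrease. The risk on class 3 becomes at most $R_3+\log(4/3)<0.35<R_1$. Hence the largest class risk strictly decreases.

## C Discussion and Limitations

We have simplified the proof of the theorem, and we do not claim that a given mechanism satisfies its hypotheses. On the whole family $\mathcal F$, condition (D) is strong. Thinning $p^B$ by any factor $c\in(0,1)$ and applying (D) and (3) gives

$$\log m<\sup_eL^e(q)+\log(1/c).$$

Letting $c\to1$ shows that the minimax value is exactly $\log m$.

One may instead impose (D) on a subfamily that contains a balanced distribution. If all its members with $Y\perp Z$ have uniform labels, Step I alone proves the theorem for that subfamily. Without some such restriction the statement is false, by Appendix B.2.

## D Detailed Comparison with the Earlier Proof

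| Task | Wang et al. (2023) | This paper |
|---|---|---|
| Balanced risk is at most $\log m$ | Seven-line decomposition ending in a KL divergence | Mean of (2), then Jensen's inequality |
| Balanced classifiers coincide | Separate computation, assuming $Y\perp Z\mid X$ for the competitor too | Read off from (2) |
| Competitors with $Y\not\perp Z$ | Condition (D) | Condition (D) |
| Competitors with $Y\perp Z$ and nonuniform labels | Not treated | Step II |

Both arguments rely on concavity of the logarithm, which is also why a KL divergence is nonnegative. The saving comes from using concavity first, so that only a linear calculation remains. The KL decomposition additionally gives the exact gap to random guessing, but the theorem does not need it.
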